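# The Optimal Exponent of Spectral Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Yang, Yun and Shin approximate the partition function of a binary graphical model (GM) with $n$ variables and a rank-$r$ coupling matrix in time $O(n^{2r+1})$ if the eigenvalues are bounded, and $O(n^{3r+1})$ if the entries are bounded. We show that, for every $r\ge3$, the right exponents are $r/3$ and $r$. More generally, for positive semidefinite couplings whose norm exceeds the critical value by $\delta$, the cost is $n+(\delta^2n)^{r/3}$ up to an arbitrarily small power of $n$. Our contribution has two parts. (a) We construct GMs on which any smaller exponent would beat exhaustive search both for hypercliques and for CNF formulas of unbounded width. (b) We give a deterministic algorithm attaining the exponent, with relative error $\varepsilon$ for positive semidefinite couplings and within a constant factor for indefinite ones. The two parts also show, unconditionally, that the largest possible number of free-energy wells is $(\delta^2n)^{r/3\pm o(1)}$.

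## 1 Introduction

Most inference tasks for a graphical model (GM) reduce to computing its partition function. For a pairwise binary GM with field $\theta$ and coupling matrix $A$, this is
$$Z=\sum_{x\in\{-1,1\}^n}\exp\big(\langle\theta,x\rangle+x^TAx\big).$$
We write $J=2A$ and call the variables spins. Approximating $Z$ is intractable in general. Park et al. (2019) gave a fully polynomial-time approximation scheme (FPTAS) when $J$ has constant rank $r$, with running time $O\big((\max\{\|J\|,1\}/\varepsilon)^rn^{2r+1}\big)$. Koehler et al. (2022) extended tractability to matrices with few outlying eigenvalues, at cost $(n\|J\|)^{O(r)}$ for $r$ positive outliers. Their method covers an $r$-dimensional integral by a grid, which has at least about $n^{r/2}$ points for bounded eigenvalues.

Known hardness results do not determine the exponent. For $J\succeq0$, Glauber dynamics mixes rapidly when $\|J\|<1$ (Eldan et al., 2022; Anari et al., 2022), and even when $\|J\|\le1+O(n^{-1/2})$ (Chen et al., 2025). Approximation is NP-hard for any constant norm bound above $1$ (Galanis et al., 2024), and for the bound $1+n^{-1/2+\varepsilon}$ (Galanis et al., 2026), but these instances have rank polynomial in $n$. On the other hand, maximizing a positive semidefinite form over $\{-1,1\}^n$ is W[1]-hard in the rank (Das et al., 2026; Dewasurendra & Jayawardhana, 2026). That is a zero-temperature problem with no constraint on the norm.

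**Contribution.** We determine the exponent of $n$ for each fixed $r\ge3$.

| Couplings of rank at most $r$ | Park et al. | This paper |
|---|---|---|
| entries $O(1)$ | $3r+1$ | $r$ |
| norm at most a constant greater than $1$ | $2r+1$ | $r/3$ |
| positive semidefinite, norm at most $1+n^{-b}$, $0<b<1/2$ | $2r+1$ | $\max\{1,(1-2b)r/3\}$ |

The lower bounds rest on an unconditional construction. Any positive semidefinite GM with bounded entries and about $(\delta^2n)^{1/3}$ spins can be simulated by a GM with $n$ spins, the same rank bound, and norm at most $1+\delta$. It follows that the problem is W[1]-hard in the rank arbitrarily close to the critical point. It also follows that the exponents in the table are optimal, unless exhaustive search can be beaten for both hypercliques and unbounded-width CNF formulas.

The matching algorithm is an FPTAS when $J\succeq0$. In particular, rank three with bounded eigenvalues takes almost linear time. For indefinite $J$ in the first two rows, it gives a constant-factor approximation in the same time. This still matches the lower bounds, which hold for far larger approximation factors.

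## 2 Lower Bounds for Low-Rank GMs

Fix an integer $r\ge3$ and rational constants $\delta_0>0$ and $a\in(-\frac12,1]$. Put
$$\delta=\delta_0n^a,\qquad M=(\delta^2n)^{1/3},\qquad\kappa=\max\{1,(1+2a)r/3\},$$
so that $n+M^r=\Theta(n^\kappa)$. Bounded eigenvalues correspond to $a=0$, and bounded entries fall under $a=1$. Implicit constants may depend on all fixed parameters, $\widetilde O$ hides polylogarithmic factors, and $n$ is sufficiently large.

As in Park et al. (2019), the coupling matrix is given in factored form. Except in Section 3.4, we have $J=UU^T$, where $U$ has rows $u_1,\dots,u_n\in\mathbb R^r$. Input numbers are binary fractions with $O(\log n)$ bits, and algorithms output an estimate of $\log Z$.

Let $\ell(s)=\log(2\cosh s)=|s|+\log(1+e^{-2|s|})$. The Hubbard–Stratonovich transform, used in this setting by Koehler et al. (2022), gives
$$Z=(2\pi)^{-r/2}\int_{\mathbb R^r}e^{F(z)}dz,\qquad F(z)=-\frac{|z|^2}2+\sum_{i=1}^n\ell(\theta_i+\langle u_i,z\rangle).\tag{1}$$
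After normalization, $e^F$ is the density of $U^Tx+\xi$, where $x$ is drawn from the GM and $\xi$ is an independent standard Gaussian. The critical points of $F$ solve the mean-field equation $z=U^T\tanh(\theta+Uz)$.

### 2.1 Overall Approach: From Large Eigenvalues to Small Ones

The cube root arises as follows when $\|J\|=O(1)$. The integral (1) lives on a ball of radius $O(\sqrt n)$. A spin with $|u_i|=M^{-1/2}$ bends $F$ across a slab of width $\sqrt M$, and the bound on $\sum_i|u_i|^2$ allows about $M$ such spins. Their slabs fit side by side when $M\sqrt M\le\sqrt n$, that is, when $M\le n^{1/3}$. In $r$ dimensions they cut out $M^r$ cells.

To make these cells compete, the remaining spins must cancel the term $-|z|^2/2$. This term has size $n$, and we need to cancel it to within $O(1)$ while using little more than the critical norm. The following block of spins does so.

**Claim 1.** *In time $\widetilde O(n)$ one can compute a number $\Lambda\ge\delta n/\log^4n$ and at most $n/(2r)$ pairs $(b_i,\theta_i)$ such that $\sum_ib_i^2\le(1+\delta/2)\Lambda$, $\max_ib_i^2\le\Lambda/2$, and*
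$$E(t):=\sum_i\big[\ell(\theta_i+b_it)-\ell(\theta_i)\big]-\frac{\Lambda t^2}2$$
*satisfies $E\le3$ on $\mathbb R$ and $E\ge-3$ on $[-1,1]$.*

All proofs are in the supplementary material. Adding one block along each axis preserves the landscape of a GM and shrinks its eigenvalues.

**Theorem 2.** *Consider a GM with $n'\le M/\log^2n$ spins, partition function $Z'$, and factor $U'\in\mathbb R^{n'\times r}$ with $|u_i'|^2\le\frac12$. In time $\widetilde O(n)$ one can compute a number $c$ and a GM with $n$ spins such that $\log Z=\log Z'+c+O(1)$ and*
$$J\succeq0,\qquad\operatorname{rank}J\le r,\qquad\|J\|\le1+\delta,\qquad|J_{ij}|\le\tfrac12.\tag{2}$$

### 2.2 How to Encode Constraints in Rank $r$

Let $T=\{-K=\tau_0<\dots<\tau_q=K\}$, with midpoints $\mu_l=(\tau_{l-1}+\tau_l)/2$. Then
$$\sum_{l=1}^q(\tau_l-\tau_{l-1})\,|s-\mu_l|=s^2-\operatorname{dist}(s,T)^2+K^2.\tag{3}$$
Indeed, the right side is $K^2+\max_{\tau\in T}(2\tau s-\tau^2)$. Both sides are piecewise linear with the same jumps in slope, and both equal $2Ks$ for $s\ge K$. Das et al. (2026) use a related identity on the circle.

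Since $\ell(s)\approx|s|$, identity (3) lets spins penalize the distance from a linear form to any chosen set. We pack many discrete variables into each coordinate by the Chinese remainder theorem, a familiar device in fine-grained reductions (e.g., Chen, 2018). One linear form with small coefficients can then read any few of them.

Consider a constraint satisfaction problem (CSP) with $L$ variables over a large domain of size $D\ge L^2$, where $r$ divides $L$. It has $m$ constraints, each given by a table on at most $k$ variables. Put $N=(2D)^{L/r}$.

**Claim 3.** *Let $P\ge\max\{r(2D)^k+m,\ \log N\}$ be an integer. In time $\widetilde O(P^7N)$ one can compute a number $c'$ and a GM with at most $4P^7N$ spins, whose factor has $r$ columns and rows with $|u_i'|^2\le\frac12$, such that*

- *$\log Z'\ge c'-P^4$ if the CSP is satisfiable;*
- *$\log Z'\le c'-P^7$ otherwise.*

### 2.3 Provable Hardness

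**Theorem 4.** *Approximating $Z$ within a factor $2$ on the GMs (2) is W[1]-hard with parameter $r$.*

*Moreover, fix $r$ with $\kappa>1$ and fix $\eta>0$. There are $\gamma,\eta'>0$ such that an $O(n^{\kappa-\eta})$-time algorithm approximating $Z$ within a factor $\exp(n^\gamma)$ on the GMs (2) would give both of the following.*

1. *For every $k$ and all large enough $L$, an $O(D^{(1-\eta')L})$-time algorithm that detects an $L$-clique in a $k$-uniform hypergraph on $D$ vertices.*
2. *An $O(2^{(1-\eta')v})$-time satisfiability algorithm for CNF formulas with $v$ variables and $2^{o(v/\log v)}$ clauses of arbitrary width.*

*The same holds for randomized algorithms.*

We do not assume the Exponential Time Hypothesis or its strong form, whose refutations were announced in 2026 (see MIT Hardness Group et al., 2026; Kundu et al., 2026). To our knowledge, neither conclusion of Theorem 4 is known, and the failure of either one gives the lower bound. The first would refute the hyperclique hypothesis of Lincoln et al. (2018) for every uniformity. The failure of the second is the unbounded-width CNF hypothesis of Cygan et al. (2016), strengthened by a bound on the number of clauses.

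## 3 Optimal Inference for Low-Rank GMs

### 3.1 Overall Approach: Polynomial Pieces Instead of Quantization

Earlier algorithms cut space into cells on which the exponent is nearly constant or nearly linear. We use larger cells, on which it is nearly a polynomial of constant degree. The first step finds a box on which few spins vary quickly. Let $\phi(s)=s^4/(1+s^2)$, a convex function comparable to $\min\{s^2,s^4\}$.

**Claim 5.** *Suppose $\|J\|\le1+\delta$. In time $\widetilde O(n)$ one can compute $z_0$ and an invertible matrix $B$, with entries of $O(\log n)$ bits, such that $\sum_i\phi(\|B^Tu_i\|_1)=O(M^3)$. The box $z_0+B[-1,1]^r$ contains all critical points of $F$ and all but an $n^{-\omega(1)}$ fraction of the integral (1).*

### 3.2 How to Build and Integrate the Pieces

**Claim 6.** *Fix $C,\eta>0$. Let $f(t)=q(t)+\sum_{i=1}^n\ell(\theta_i+\langle b_i,t\rangle)$, where $q$ is quadratic, all data have $O(\log n)$ bits, and $\sum_i\phi(\|b_i\|_1)=O(M^3)$. In time $O(n^{\kappa+\eta})$ one can divide $[-1,1]^r$ into $O(M^rn^\eta)$ simplices and compute a polynomial $p$ of degree $O(1)$ for each. On its simplex, $p-f$ and its first two derivatives are at most $n^{-C}$ in size.*

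A polynomial may still vary by a power of $n$ on its simplex, so we integrate through its level sets.

**Claim 7.** *Let $X_1,\dots,X_m\subseteq[-1,1]^r$ each be defined by $O(1)$ polynomial inequalities, and let $p_1,\dots,p_m$ be polynomials. Suppose all degrees are $O(1)$, all coefficients have $O(\log n)$ bits, $m,1/\varepsilon\le n^{O(1)}$, and*
$$I:=\sum_j\int_{X_j}e^{p_j}\ \ge\ n^{-O(1)}\max_j\sup_{X_j}e^{p_j}.$$
*Then $I$ can be computed with relative error $\varepsilon$ in time $\widetilde O(m\varepsilon^{-r-1})$.*

### 3.3 Provable Guarantee

Applying Claims 5, 6 and 7 in order gives the algorithm.

**Theorem 8.** *Fix $\eta>0$. For $J\succeq0$ of rank at most $r$ with $\|J\|\le1+\delta$, a deterministic algorithm approximates $Z$ within a factor $1\pm\varepsilon$ in time $O(n^{\kappa+\eta}\varepsilon^{-r-1})$.*

### 3.4 Allowing Negative Eigenvalues

Now let $J=UU^T-VV^T$, with $r$ columns in total. Following Koehler et al. (2022), we tilt the spins so that the negative part is centered. They bound the remaining factor by Jensen's inequality, which loses a factor exponential in the negative eigenvalues. We determine it up to a constant by a standard Fourier argument. Mikulincer & Sohn (2025) use a Gaussian approximation for a related purpose in rank one.

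**Claim 9.** *Let $Y$ be a sum of independent centered vectors of norm $O(1)$ in a fixed dimension, and let $\Sigma$ be its covariance. Then $\mathbb E\,e^{-|Y|^2/2}=\Theta\big(\det(I+\Sigma)^{-1/2}\big)$.*

**Theorem 10.** *Fix $\eta>0$. For symmetric $J$ of rank at most $r$, a deterministic algorithm approximates $Z$ within a constant factor in time $O(n^{r/3+\eta})$ if $\|J\|=O(1)$, and in time $O(n^{r+\eta})$ if $\max_{i,j}|J_{ij}|=O(1)$.*

### 3.5 The Number of Wells

The quantity $M^r$ also has a meaning that needs no complexity assumption. Return to $J\succeq0$. A *well* of the free energy $-F$ is a connected component of a set $\{F>y\}$ on which $F$ reaches $y+1$. It contains a mean-field solution protected by a barrier of height at least one.

**Theorem 11.** *Among GMs with $J\succeq0$, rank at most $r$ and $\|J\|\le1+\delta$, the largest number of pairwise disjoint wells is $(\delta^2n)^{r/3\pm o(1)}$.*

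## 4 Conclusion

The exponents $2r+1$ and $3r+1$ of spectral approximate inference can be lowered to $r/3$ and $r$, and no further under either hypothesis of Section 2.3. The governing quantity $\delta^2n$ becomes constant exactly in the known critical window $\delta=\Theta(n^{-1/2})$.

The algorithm uses quantifier elimination, and we do not claim that it is practical. Our hard instances use polynomially large fields, which the algorithms of Park et al. and Koehler et al. allow. We leave open the exponent for bounded fields, and an FPTAS with the optimal exponent for indefinite couplings.

---

# Supplementary Material

## A Proof of Claim 1

**Case $a\le0$.** We take a Curie–Weiss block and add a few spins that supply its missing curvature. Let $m=\lfloor n/(4r)\rfloor$ and $S=\lceil\log n\rceil$. Let $\beta$ be the largest power of two with $\beta^2S^3\le\delta/2$. For large $n$ we have $\beta\le\frac12$. Define
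$$\nu(s)=\frac{\tanh\beta(s+i\pi/2)-\tanh\beta(s-i\pi/2)}{2\pi i}=\frac1\pi\cdot\frac{\sin\pi\beta}{\cosh2\beta s+\cos\pi\beta}.$$
Integrate $\tanh(\beta\zeta)/\sinh^2(\zeta-t)$ around the strip $|\operatorname{Im}\zeta|\le\pi/2$. The only pole is at $\zeta=t$, and $\sinh^2(s\pm i\pi/2)=-\cosh^2s$. The residue theorem gives
$$\int_{\mathbb R}\operatorname{sech}^2(s-t)\,\nu(s)\,ds=\beta\operatorname{sech}^2\beta t.\tag{4}$$
This is the classical self-decomposability of the logistic law.

Put $\Lambda_0=2m\beta\nu(0)$ and $\omega(s)=m\beta(\nu(0)-\nu(s))$. Since $\nu(0)=\tan(\pi\beta/2)/\pi$, we have $m\beta^2\le\Lambda_0\le2m\beta^2$. Since $\cos\pi\beta\ge0$, we also have
$$0\le\omega(s)\le\tfrac12\Lambda_0(1-\operatorname{sech}2\beta s)\le\Lambda_0\min\{\tfrac12,\beta^2s^2\}.$$
The function
$$d_t(s)=\ell(s+t)+\ell(s-t)-2\ell(s)=\log\Big(1+\frac{\sinh^2t}{\cosh^2s}\Big)$$
is nonnegative and nonincreasing in $s\ge0$. For all $t$,
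$$m\log\cosh\beta t+\int_0^\infty d_t(s)\,\omega(s)\,ds=\frac{\Lambda_0t^2}2.\tag{5}$$
Indeed, both sides are even and vanish at $0$, and their second derivatives agree by (4).

It remains to discretize $\omega$. Let $\Lambda$ be an integer in $[\Lambda_0,\Lambda_0+2]$. Then $\Lambda=\Theta(\delta n/\log^3n)$, so $\delta\Lambda\to\infty$. Put $p=\lfloor\delta\Lambda/4\rfloor$ and $G(s)=\int_0^s\omega$, and note that $G(S)\le\delta\Lambda_0/6\le p$.

The function $G$ is elementary and convex on $[0,\infty)$, and $G(1)=\Omega(\Lambda_0\beta^2)\ge1$. Bisection therefore finds numbers $s_1,\dots,s_p$ of $O(\log n)$ bits with $G(s_i)\in[i,i+1]$. Writing $\xi_i=G^{-1}(i)$, monotonicity gives
$$\int_{\xi_{i+1}}^{\xi_{i+2}}d_t\,\omega\le d_t(s_i)\le\int_{\xi_{i-1}}^{\xi_i}d_t\,\omega.$$
Summing over $i$,
$$0\le\int_0^\infty d_t\,\omega-\sum_{i=1}^pd_t(s_i)\le2d_t(0)+\int_S^\infty d_t\,\omega.$$
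For $|t|\le1$ we have $d_t(s)\le e^{2-2s}$, so the right side is at most $4\log\cosh1+o(1)<2$.

Take $m$ copies of $(\beta,0)$ together with the pairs $(1,\pm s_i)$. By (5), $E\le0$ everywhere and $E\ge-3$ on $[-1,1]$. There are $m+2p=m+o(n)$ pairs. Finally, $\sum b_i^2=m\beta^2+2p\le(1+\delta/2)\Lambda$, and $b_i^2\le1\le\Lambda/2$.

**Case $a>0$.** Let $K=\lfloor n/(4r)\rfloor$, and let $h$ be the largest power of two with $h\le\min\{1,\delta/(2K)\}$. Then $hK=\Theta(\delta)$. Put $\Lambda=hK^2/2=\Theta(\delta n)$, and take the $2K$ pairs $(hK/2,-h\mu)$ with $\mu\in(\mathbb Z+\frac12)\cap[-K,K]$. We have $\sum b_i^2=hK\Lambda\le\delta\Lambda/2$ and $b_i^2=h\Lambda/2\le\Lambda/2$.

With $s=Kt/2$, identity (3) gives
$$E(t)=-h\operatorname{dist}(s,\{-K,\dots,K\})^2+\rho(s)-\rho(0),\qquad\rho(s)=\sum_\mu\log(1+e^{-2h|s-\mu|}).$$
Extend the sum defining $\rho$ to all of $\mathbb Z+\frac12$. This only increases it, and for $|s|\le K/2$ the increase is $O(e^{-hK}/h)=o(1)$. The summand is unimodal in $\mu$ with maximum $\log2$. So the extended sum is within $\log2$ of the corresponding integral, which does not depend on $s$. Both bounds on $E$ follow. ∎

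## B Proof of Theorem 2

Let $F'$ be the function (1) of the given GM. Put $R=2\lceil M/\log^2n\rceil$ and $\sigma=\sqrt{\Lambda+R^2}$. The new GM has three kinds of spins:

- the old spins, with their old fields and rows $Ru_i'/\sigma$;
- for each $j\le r$ and each pair from Claim 1, a spin with field $\theta_i$ and row $b_ie_j/\sigma$;
- spins with zero field and zero row, to bring the total to $n$.

This is possible because $n'=o(n)$. Every row has squared norm at most $\frac12$, and
$$\|J\|=\|U^TU\|\le\frac{(1+\delta/2)\Lambda+n'R^2}{\Lambda}\le1+\frac\delta2+O\Big(\frac{\delta}{\log^2n}\Big).$$
Let $c_0$ be the sum of $\ell(\theta_i)$ over the new spins. By construction,
$$F(\sigma t)=F'(Rt)+\sum_{j=1}^rE(t_j)+c_0.\tag{6}$$
Since $|U'^Tx|\le n'\le R/2$, the cube $[-R,R]^r$ carries at least half of $\int e^{F'}$. Integrating (6) gives
$$\tfrac12e^{-3r}\le\frac{Z}{e^{c_0}(\sigma/R)^rZ'}\le e^{3r}.$$
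Finally, round the entries of $U$ toward zero to $O(\log n)$ bits. With enough bits, this changes $\log Z$ by $o(1)$ and $\|J\|$ by $o(\delta)$. ∎

## C Proof of Claim 3

We may assume that each constraint is satisfiable on its own. Split the variables into $r$ equal blocks and give them distinct primes in $[D,2D]$, which exist by the prime number theorem. A point $w\in\mathbb Z^r$ encodes the assignment in which the variable in block $j$ with prime $p$ has value $(w_j\bmod p)\bmod D$. Every assignment is encoded by a point of $[0,N]^r$.

**Linear tests.** For a constraint $e$, let $q_e\le(2D)^k$ be the product of the primes of its variables. Choose $a_e\in\{0,\dots,q_e-1\}^r$ so that, for each prime $p\mid q_e$, we have $a_{ej}\equiv1\pmod p$ if $p$ belongs to block $j$, and $a_{ej}\equiv0\pmod p$ otherwise. Then $\langle a_e,w\rangle\bmod q_e$ determines whether $w$ satisfies $e$.

Let $T_e$ consist of $\pm(PN+1)$ and the integers in $[-PN,PN]$ with a satisfying residue. Add $r$ coordinate tests, with vectors $e_j$ and sets $\{-N,\dots,N\}$. There are now at most $P$ tests. Each has $\|a_e\|_1\le P$, and consecutive elements of $T_e$ differ by at most $P$. Define
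$$\Pi(w)=\sum_e\operatorname{dist}(\langle a_e,w\rangle,T_e)^2,\qquad w\in\mathbb R^r.$$

If the CSP is satisfiable, then $\Pi$ has a zero. Conversely, suppose $\Pi(w)<1/(4P^2)$. The coordinate tests give $\bar w\in\{-N,\dots,N\}^r$ with $\|w-\bar w\|_\infty<1/(2P)$. Each integer $\langle a_e,\bar w\rangle$ lies in $[-PN,PN]$ and is at distance less than $1$ from $T_e$. Hence $\bar w$ satisfies every constraint.

**Spins.** Put $g=P^5$ and $Q=2g^2\sum_ea_ea_e^T\succ0$. For each test and each consecutive pair $\tau<\tau'$ in $T_e$, create $g(\tau'-\tau)$ spins with row $gQ^{-1/2}a_e$ and field $-g(\tau+\tau')/2$. There are at most $2gP(PN+1)\le4P^7N$ spins. Their rows have squared norm at most $\frac12$, because $Q\succeq2g^2a_ea_e^T$.

With $c_1=g^2\sum_e(\max T_e)^2$, identity (3) gives
$$F'(Q^{1/2}w)=c_1-g^2\Pi(w)+\rho(w),\qquad0\le\rho\le3gP^2.\tag{7}$$
Here $\rho$ collects the terms $\ell(s)-|s|\le e^{-2|s|}$. For the bound on $\rho$, note that the midpoints of a test are at least $1$ apart and carry at most $gP$ spins each. So each test contributes at most $2gP/(1-e^{-2})$.

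**The gap.** Put $c'=c_1+\frac12\log\det(Q/2\pi)$, so that $\log Z'-c'=\log\int e^{-g^2\Pi+\rho}dw$. If $\Pi(w^*)=0$, then $g^2\Pi\le P^3$ whenever $\|w-w^*\|_\infty\le1/g$. Thus
$$\log Z'-c'\ge-P^3-r\log g.$$
If the CSP is unsatisfiable, then $\Pi(w)\ge\frac1{8P^2}+\frac12\sum_j\operatorname{dist}(w_j,[-N,N])^2$ for all $w$. Thus
$$\log Z'-c'\le-P^8/8+3P^7+r\log(2N+3).$$
Since $P$ is large and $P\ge\log N$, the claimed bounds follow. They leave room to round the rows toward zero and to round $c'$. ∎

## D Proof of Theorem 4

Whenever $4P^7N\le M/\log^2n$, Claim 3 and Theorem 2 produce a GM satisfying (2) for which an $e^P$-approximation of $Z$ decides the CSP.

**W[1]-hardness.** Finding an $r$-clique in a graph on $D$ vertices is a CSP with $L=r$, $k=2$ and $N=2D$. Add isolated vertices until $D$ exceeds a suitable computable function of $r$. Take $P=D^3$ and the least $n$ with $M\ge D^{23}$. Then $n$ is polynomial in $D$ with an exponent independent of $r$, so this is a parameterized reduction.

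**Exact exponent.** We may assume $\kappa-\eta\ge1$. Put $\alpha=\eta/\kappa$ and $P=\lceil N^{\alpha/8}\rceil$, and take the least $n$ with $M\ge N^{1+\alpha}$. Choose $\gamma$ so that $n^\gamma\le P$. Since $n^\kappa=\Theta(M^r)$, the reduction and the assumed algorithm together take time
$$\widetilde O\big(M^{r(1-\alpha)}\big)=\widetilde O\big((2D)^{(1-\alpha^2)L}\big).\tag{8}$$
This applies to every CSP as in Section 2.2 with $k\le\alpha L/(10r)$ and $m\le N^{\alpha/10}$. Divisibility of $L$ by $r$ is arranged by adding fewer than $r$ free variables.

Detecting an $L$-clique in a $k$-uniform hypergraph is a CSP with $\binom Lk$ constraints. For large $L$, (8) proves the first conclusion.

For the second, we use the width reduction of Schuler (2005). Let the formula have $m$ clauses, and put $k=\lceil2\log_2(m+1)\rceil=o(v/\log v)$. While some clause has more than $k$ literals, branch in two ways: shorten it to its first $k$ literals, or set those literals to false. At most $m^j\le2^{jk/2}$ leaves use the second option exactly $j$ times. Each such leaf is a formula of width at most $k$ on $v_j=v-jk$ variables.

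If $v_j<v/2$, exhaustive search on all these leaves costs $2^{jk/2+v_j+o(v)}\le2^{3v/4+o(v)}$. Otherwise, group the Boolean variables into CSP variables of $\lceil2\log_2v\rceil$ bits each. Then $k=o(L)$, $m=N^{o(1)}$ and $(2D)^L=2^{v_j+o(v)}$. By (8), these leaves cost $2^{jk/2+(1-\alpha^2)v_j+o(v)}$ in total. Summing over $j$ proves the conclusion for any $\eta'<\min\{\frac14,\alpha^2\}$.

For a randomized algorithm, repeat each call $O(v)$ times and take the median. ∎

## E Proof of Claim 5

If $a\ge0$, take $z_0=0$ and $B=RI$ with $R=\lceil2\sqrt{(1+\delta)n}\rceil$. We have $|U^Tx|\le R/2$ for all $x\in[-1,1]^n$, which gives both assertions about the box. Also $\sum_i\|Ru_i\|_1^2\le r^2R^2(1+\delta)=O(M^3)$.

Now let $a<0$, so that $\delta\to0$.

**An upper bound on $F$.** With $H=(1+\delta)I-U^TU\succeq0$,
$$\nabla^2F(z)=\delta I-H-\sum_i\tanh^2(\theta_i+\langle u_i,z\rangle)\,u_iu_i^T.$$
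For any $t,s$, the set of $y\in[0,\frac12]$ with $|t+ys|\ge|s|/8$ has measure at least $\frac14$. Hence
$$s^2\int_0^1(1-y)\tanh^2(t+ys)\,dy\ge\tfrac18s^2\tanh^2(s/8)\ge\phi(s)/512.$$
Define the even convex function $\Psi(v)=\frac12v^THv+\frac1{512}\sum_i\phi(\langle u_i,v\rangle)$. Taylor's formula gives, for all $z$ and $v$,
$$F(z+v)\le F(z)+\langle\nabla F(z),v\rangle+\tfrac\delta2|v|^2-\Psi(v).\tag{9}$$
One of $v^THv$ and $|Uv|^2$ is at least $|v|^2/2$. Jensen's inequality for $y\mapsto y^2/(1+y)$ then gives the lower bound in
$$c\min\{|v|^2,|v|^4/n\}\le\Psi(v)\le|v|^2,\tag{10}$$
with an absolute constant $c>0$. The upper bound follows from $\phi(s)\le s^2$. Put $R=\sqrt{10\delta n/c}$. Then $\delta R^2=\Theta(M^3)$, and $\Psi(v)\ge10\delta|v|^2$ for $|v|\ge R$.

**The center.** Let $z^*$ maximize $F$, so $|z^*|\le\sqrt{2n}$. Taking $v=z^*-z$ in (9) shows that $|\nabla F(z)|\ge9\delta|z-z^*|$ whenever $|z-z^*|\ge R$.

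For any $y$, the function $F(z)-\delta|z-y|^2$ has Hessian between $-2I$ and $-\delta I$. In time $\widetilde O(n)$, the ellipsoid method finds $y'$ with
$$|\nabla F(y')-2\delta(y'-y)|\le\delta R.$$
Let $d,d'$ be the distances of $y,y'$ from $z^*$. If $d'\ge R$, then $9d'\le2(d+d')+R$, and so $d'\le d/3$. Starting from $0$, after $O(\log n)$ iterations two consecutive points lie within $R$ of $z^*$. Call the later one $z_0$. It satisfies $|\nabla F(z_0)|\le5\delta R$.

**The box.** Treating $|v|\le R$ and $|v|\ge R$ separately gives
$$5\delta R|v|+\delta|v|^2\le6\delta R^2+0.6\,\Psi(v).\tag{11}$$
Let $\mathcal K=\{\Psi\le35\delta R^2\}$. For $v\notin\mathcal K$, (9) and (11) give
$$F(z_0+v)\le F(z_0)-\delta R^2-0.2\,\Psi(v).$$
By (10), $\int e^{-0.2\Psi}=n^{O(1)}$. On the other hand, $\nabla^2F\succeq-I$ implies $\int e^F\ge e^{F(z_0)}$. So the complement of $z_0+\mathcal K$ carries an $n^{-\omega(1)}$ fraction of the integral.

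If $z_0+v$ is critical, add (9) at $z_0$ with step $v$ to (9) at $z_0+v$ with step $-v$. By (11), this gives $1.4\,\Psi(v)\le6\delta R^2$, so $v\in\mathcal K$.

By (10), the symmetric convex body $\mathcal K$ lies between centered balls of radii $1$ and $O(\sqrt n)$. The weak Löwner–John algorithm (Grötschel et al., 1988, Section 4.6) approximates such a body by an ellipsoid within a factor depending only on $r$. It uses polylogarithmically many separation queries, each costing $\widetilde O(n)$. We obtain $B$ with $\mathcal K\subseteq B[-1,1]^r\subseteq O(1)\,\mathcal K$.

Since $\phi(Cs)\le C^4\phi(s)$ for $C\ge1$, each column satisfies $\sum_i\phi(\langle u_i,Be_j\rangle)=O(M^3)$. The claim follows from $\phi(\|b\|_1)\le r^4\sum_j\phi(b_j)$. ∎

## F Proof of Claim 6

Let $h=\Theta(n^{-\eta/(6r)})$ be a power of two, and let $S$ be a large constant multiple of $\lceil\log n\rceil$. Each derivative of $\ell$ is bounded. So on an interval of length at most $h$, a Taylor polynomial of constant degree approximates $\ell,\ell',\ell''$ to any prescribed inverse-polynomial accuracy. On an interval disjoint from $(-S,S)$, one of the polynomials $\pm s$ does the same. We choose the accuracy so that the total error over all spins is below $n^{-C}$, and we keep coefficients to $O(\log n)$ bits.

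Let $\bar M$ be the least power of two with $\bar M\ge M$. For $K=1,2,4,\dots,\bar M$, divide $[-1,1]^r$ into $K^r$ cubes. On such a cube, the argument $\theta_i+\langle b_i,t\rangle$ ranges over an interval of length $2\|b_i\|_1/K$. Because $\phi(hK/2)=\Omega(h^4K^2)$,
$$\#\{i:2\|b_i\|_1/K>h\}=O(M^3h^{-4}K^{-2}).\tag{12}$$
Call a spin *heavy* if it is counted in (12) for $K=\bar M$, and *light* otherwise. There are $O(Mh^{-4})$ heavy spins.

**Light spins.** A light spin is *active* on a cube if its interval is longer than $h$ and meets $[-S,S]$. Process the cubes from coarse to fine. Each cube copies its parent's polynomial, scans the spins active on the parent, and adds the approximating polynomials of those that are no longer active. The root starts from $q$ and scans all light spins. At the last level no spin is active, so each cube has a polynomial accounting for all light spins.

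To bound the cost, fix a spin and move along the axis on which $|b_{ij}|$ is largest. From one cube to the next, its interval shifts by at least $1/r$ of its length. So the spin is active on $O(S/h)$ cubes in each row, and on $O(K^{r-1}S/h)$ cubes at level $K$. By (12), the number of active pairs at that level is
$$O(Sh^{-5}M^3K^{r-3})=O(Sh^{-5}M^r),$$
where we used $r\ge3$.

**Heavy spins.** For each heavy spin, draw the hyperplanes on which its argument is a multiple of $h$ in $[-S,S]$. Add the hyperplanes of the finest grid. This gives $H=O(MSh^{-5})$ hyperplanes. Their arrangement can be constructed, and its cells in the cube divided into $O(H^r)$ simplices, in $O(H^r)$ arithmetic operations (Edelsbrunner et al., 1986; Matoušek, 2002, Chapter 6).

On each cell, every heavy spin has a single approximating polynomial. The sum of these polynomials changes by a fixed polynomial across each hyperplane. Precompute these changes, merging coincident hyperplanes, and traverse the cells through their facets. This takes $O(1)$ operations per facet. On each cell, add the polynomial of the grid cube containing it.

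Since $H^r=\widetilde O(M^rn^{5\eta/6})$, both bounds follow. ∎

## G Proof of Claim 7

We use two standard consequences of cylindrical decomposition (Basu et al., 2006). First, each first-order formula over the reals is equivalent to a quantifier-free one. Second, in a semialgebraic family of bounded subsets of $\mathbb R$, the length is a semialgebraic function of the parameters. We treat polynomial coefficients as parameters, so all formulas below are fixed independently of the input.

Let $\zeta=n^{-C}$, and let $X\subseteq[-1,1]^d$ belong to a fixed semialgebraic family. We show by induction on $d$ that $O((\varepsilon^{-1}\log n)^d)$ formula evaluations give a number between $(1+\varepsilon)^{-d}\operatorname{vol}X-O(\zeta)$ and $\operatorname{vol}X$. For $d=0$, one evaluation suffices.

For $d\ge1$, let $f(t)$ be the length of the fiber of $X$ over $t\in[-1,1]^{d-1}$. Choose $O(\varepsilon^{-1}\log n)$ levels $y_0=0<y_1=\zeta<y_2<\cdots$, ending at $2$, with $O(\log n)$ bits and $y_{l+1}\le(1+\varepsilon)y_l$ for $l\ge1$. Then
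$$\frac f{1+\varepsilon}-\zeta\le\sum_{l\ge1}(y_l-y_{l-1})\mathbf 1[f\ge y_l]\le f.$$
The sets $\{f\ge y_l\}$ belong to a fixed family in dimension $d-1$. Integrating completes the induction.

Next, use binary search to find an upper bound $\bar p$ that is within $1$ of $\max_j\sup_{X_j}p_j$. Round $e^{p_j-\bar p}$ in the same way, using the levels $e^{-l\varepsilon}\ge\zeta$. The superlevel sets $\{t\in X_j:p_j(t)\ge\bar p-l\varepsilon\}$ form a fixed family, so their volumes can be estimated as above.

The result has relative error $O(\varepsilon)$ and additive error $O(m\zeta e^{\bar p})$. For large $C$, the hypothesis on $I$ makes the latter at most $\varepsilon I$. Rescaling $\varepsilon$ finishes the proof. ∎

## H Proof of Theorem 8

If $\varepsilon<n^{-C}$ for a sufficiently large constant $C$, the $n^{O(1)}\varepsilon^{-r}$ arithmetic operations of Park et al. (2019) already fit within the bound.

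Otherwise, apply Claim 5, and then apply Claim 6 to $f(t)=F(z_0+Bt)$ with accuracy $o(\varepsilon)$ and exponent $\eta/2$. The function $f$ is $n^{O(1)}$-Lipschitz on the cube, so $\int e^f\ge n^{-O(1)}\max e^f$. Hence Claim 7 applies to the simplices and their polynomials. Multiplying its output by $(2\pi)^{-r/2}|\det B|$ gives $Z$ with relative error $O(\varepsilon)$. ∎

## I Proof of Claim 9

Let $d$ be the dimension. Put $q(\xi)=\xi^T\Sigma\xi$ and $\Delta=\det(I+\Sigma)^{-1/2}$. For small $\rho$ and $\|\xi\|_\infty\le\rho$, expanding the characteristic function of each summand gives
$$\mathbb Ee^{i\langle\xi,Y\rangle}=\exp\big(-\tfrac12q(\xi)(1+O(\rho))\big)=e^{-q(\xi)/2}+O(\rho)\,e^{-q(\xi)/4}.$$
Let $\hat k(\xi)=\prod_j(1-|\xi_j|/\rho)_+$, and let $k(w)=\int\hat k(\xi)e^{i\langle\xi,w\rangle}d\xi$ be the corresponding Fejér kernel. Put $I_\rho=\int_{\|\xi\|_\infty\le\rho}e^{-q/4}$. Restricting to $\|\xi\|_\infty\le\rho/2$ and rescaling shows that $\int\hat k\,e^{-q/2}\ge4^{-d}I_\rho$.

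Fix $\rho$ to be a small enough constant. Diagonalizing $\Sigma$ shows that $I_\rho=\Theta(\Delta)$. Therefore
$$\mathbb E\,k(Y)=\Omega(\Delta),\qquad\sup_w\mathbb E\,k(Y-w)=O(\Delta).$$
The kernel is nonnegative and bounded below on $[-1,1]^d$. So $Y$ lies in any given unit cube with probability $O(\Delta)$. Summing over cubes gives the upper bound.

The suprema of $k$ over the lattice unit cubes are summable. So for a large constant $R$, the event $|Y|>R$ contributes at most half of $\mathbb E\,k(Y)$. As $k$ is bounded, $\mathbb P(|Y|\le R)=\Omega(\Delta)$, which gives the lower bound. ∎

## J Proof of Theorem 10

**Factorization.** We first arrange that all rows $u_i,v_i$ have norm $O(1)$ and that $\|U\|^2,\|V\|^2\le\lambda$. Here $\lambda\ge1$ is $\Theta(1)$ in the first case and $\Theta(n)$ in the second. In the first case, the spectral decomposition does this.

In the second case, select a row basis $\mathcal I$ of the input factor $[U\ V]$. Exchange rows as long as an exchange doubles the volume of the basis (cf. Awerbuch & Kleinberg, 2004). After $O(\log n)$ exchanges, Cramer's rule gives $J=CJ_{\mathcal{II}}C^T$ with $|C_{ij}|\le2$. Diagonalizing the bounded matrix $J_{\mathcal{II}}$ gives the required factors. Both computations take time $\widetilde O(n)$ to sufficient precision.

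**Tilting.** Define
$$F(z,y)=-\frac{|z|^2}2+\frac{|y|^2}2+\sum_i\ell(\theta_i+\langle u_i,z\rangle+\langle v_i,y\rangle),$$
and let $\mathbb E_{z,y}$ refer to independent spins with fields $\theta+Uz+Vy$. Transforming only the positive part gives $Z=\Theta(\int W)$, where, for every $y$,
$$W(z):=e^{-|z|^2/2}\sum_xe^{\langle\theta+Uz,x\rangle-|V^Tx|^2/2}=e^{F(z,y)}\,\mathbb E_{z,y}\,e^{-|V^Tx+y|^2/2}.$$
Let $y(z)$ minimize the strongly convex function $F(z,\cdot)$, and let $H_z$ be its Hessian there. At $y=y(z)$, the vector $V^Tx+y$ is centered and has covariance $H_z-I$. Claim 9 gives
$$W(z)=\Theta\big(e^{F(z,y(z))}(\det H_z)^{-1/2}\big).\tag{13}$$

**Integration.** Let $R=\lceil2\sqrt{\lambda n}\rceil$. As before, $\|z\|_\infty\le R$ carries almost all of $\int W$. Also $|y(z)|\le R/2$. After rescaling $[-R,R]^r$ to the unit cube, the squared slopes sum to $O(\lambda^2n)$. So Claim 6 applies to $F(z,y)$, with $a=0$ or $a=1$ respectively. We use accuracy $n^{-4}$ and exponent $\eta/2$.

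Put $\sigma=n^{-3}$. In a simplex with polynomial $p$, keep the points where
$$(\nabla_yp)^T(\nabla_y^2p)^{-1}\nabla_yp\le\sigma^2.$$
This is a polynomial inequality after multiplication by $\det\nabla_y^2p>0$.

We have $I\preceq\nabla_y^2F\preceq(1+\lambda)I$, so every kept point satisfies $|y-y(z)|=O(\sigma\sqrt n)$. The third derivatives of $F$ in $y$ are $O(n)$, so the Hessian changes by $o(1)$ over this distance. For each $z$, the kept section therefore lies between the ellipsoids
$$(y-y(z))^TH_z(y-y(z))\le\sigma^2/4\qquad\text{and}\qquad(y-y(z))^TH_z(y-y(z))\le4\sigma^2.$$
If $y$ has dimension $d$, this section has volume $\Theta(\sigma^d(\det H_z)^{-1/2})$, and $p=F(z,y(z))+o(1)$ on it. By (13), the integral of $e^p$ over all kept points is $\Theta(\sigma^dZ)$.

The sections have volume $n^{-O(1)}$, and $F(z,y(z))$ is $n^{O(1)}$-Lipschitz on the cube. So Claim 7 computes this integral within a constant factor in the stated time. ∎

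## K Proof of Theorem 11

**Lower bound.** Run the construction of Section C with only the coordinate tests, taking $N=\lfloor M/\log^{10}n\rfloor$ and $P=\lceil\log n\rceil$. Consider the unit cubes centered at the points of $\{-N,\dots,N\}^r$. We have $\Pi=0$ at each center and $\Pi\ge\frac14$ on each boundary. By (7), the image of each cube under $Q^{1/2}$ contains a local maximum of $F'$ that exceeds all its boundary values by at least $g^2/4-3gP^2$, which tends to infinity.

Now apply the construction of Section B. These local maxima are critical points of $F'$, so they have norm at most $n'\le R$. By (6) and Claim 1, the gaps decrease by at most $6r$, and rounding costs $o(1)$. Each cube therefore yields its own well of $F$. This gives $(2N+1)^r=M^{r-o(1)}$ disjoint wells.

**Upper bound.** The maximum of $F$ over a well is attained at a critical point, which we call its peak. All peaks lie in the box of Claim 5. Apply Claim 6 with error at most $\frac14$. Since $\eta$ is arbitrary, it suffices to show that each simplex contains the peaks of only $O(1)$ disjoint wells.

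Fix a simplex with polynomial $p$, and let $\mathcal M$ be the set of local maxima of $p$ relative to the simplex. It belongs to a fixed semialgebraic family, so it has $O(1)$ connected components. The polynomial is constant on each component, because a continuous function has only countably many local maximum values.

For a peak $t$ in the simplex, let $\mathcal C$ be the component containing $t$ of the set $\{p\ge p(t)\}$ within the simplex. On $\mathcal C$, the function $F$ is at least its peak value minus $\frac12$, so $\mathcal C$ lies inside the well. A maximizer of $p$ on $\mathcal C$ belongs to $\mathcal M$, and its whole component of $\mathcal M$ lies in $\mathcal C$. Hence disjoint wells contain different components of $\mathcal M$. ∎
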